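\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\desc}[1]{\medskip\noindent\textbf{#1}\hspace{.5em}}

\title{The Cost of Hiding the Mask:\\ Sharp Stability for Learning from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models for incomplete data are often trained by writing a constant into the missing entries and matching the resulting distribution. Li, Jiang and Marlin proved that, for finite alphabets and data missing completely at random, the null space of this operation is the same for every constant. We strengthen their theorem to a two-sided inequality that holds on any measurable space, for any data-independent way of filling, and for distances that include total variation and the Wasserstein distance. Its constant is a M\"obius sum over the missingness patterns for constant filling and a count of chains for arbitrary filling. Both are optimal in total variation when there is a largest pattern. For dropout we find the best filling rule, and a sharp threshold on the missing rate below which every imputer makes some well-separated distributions exponentially close. Finally, for unknown data-dependent missingness in dimension $n\ge2$, we show that exactly $n+1$ fill values are needed to replace the mask.
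\end{abstract}

\section{Introduction}

A generative model can be fitted to incomplete data by deleting entries from its own samples and comparing them with the training records. MisGAN \citep{li} does this adversarially. It writes a constant $\tau$ into every missing position, so that an ordinary discriminator can be used. That discriminator is never told which entries were filled.

In the terminology of \citet{little}, a record arises from a vector $x\sim p$ and a mask $m\sim g(\cdot\mid x)$, which we regard as the set of observed coordinates. The data are missing completely at random (MCAR) if $g(m\mid x)=q(m)$ for all $x$, missing at random (MAR) if $g(m\mid x)$ depends on $x$ only through $x_m$, and not missing at random (NMAR) otherwise.

For a finite alphabet and MCAR masks, masking and filling is a linear map $T_{q,\tau}$ on distributions. Theorem~1 of \citet{li} says that its null space does not depend on $\tau$. Their Theorem~2 says that $T_{q,\tau}p=T_{q,\tau}p'$ exactly when $p$ and $p'$ have the same marginal on every mask that can occur. Thus hiding the mask does not affect identifiability. These results give no bound when the match is only approximate, they do not cover continuous data, and their authors leave the MAR and NMAR cases open.

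Our main result, Theorem~\ref{thm:main}, is the sharp quantitative form of both theorems, in a more general setting. It bounds the error in the observable marginals by a constant times the error after filling. The constant depends only on which masks can occur, and not on their probabilities or on the alphabet. It is quadratic in the number of pixels for rectangular masks and equals $3^n-2^n$ for unrestricted masks. Theorems~\ref{thm:best} and~\ref{thm:threshold} determine what a better filling can achieve under dropout. Theorems~\ref{thm:known} and~\ref{thm:unknown} treat MAR and NMAR.

Apart from \citet{li}, the closest work is AmbientGAN \citep{bora}, which proves uniqueness and an exponential sample bound for zero-filled dropout on a finite alphabet. Population recovery gives quantitative evidence that the mask matters. For binary data, estimating the probability of one string to fixed accuracy takes a number of samples independent of $n$ under erasures, and $\exp(\Theta(n^{1/3}))$ samples under bit flips \citep{psw,dos}. Those results concern two fixed product channels, while we allow arbitrary mask distributions and fillings. \citet{tachella} survey identification from incomplete measurements when the measurement operator is given, and \citet{cai} study the stability of masked prediction, a conditional objective computed from complete data.

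On a finite alphabet, our operators are transition matrices of random walks on left regular bands. These are diagonalizable with known eigenvalues and multiplicities \citep{bhr,brown}, which already determines the dimension of the null space. The eigenvalues are the same for all filling rules, however, so they do not determine the constants found here.

\section{Filling rules: a model for hidden masks}

Let $\cP$ be a measurable space and let the data lie in $\cP^n$. A mask is a set $m\subseteq[n]$, with complement $\bar m$. For a finite signed measure $\sigma$, we write $\sigma_A$ for its marginal on the coordinates in $A$. Until Section~\ref{sec:mar} the mask has law $q$ and is independent of the data.

A \emph{filling rule} $\phi$ assigns to each mask $m$ a probability measure $\phi_m$ on $\cP^{\bar m}$, from which the missing entries are drawn. Filled samples from $p$ have law $T_{q,\phi}p$, where
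\[
T_{q,\phi}\sigma=\sum_m q(m)\,\sigma_m\otimes\phi_m .
\]
A \emph{product rule} has $\phi_m=\bigotimes_{i\notin m}\phi^i$ for fixed laws $\phi^1,\dots,\phi^n$. It is \emph{i.i.d.}\ if these laws coincide. The \emph{constant rule} of MisGAN has $\phi^i=\delta_\tau$.

We measure distances with a nonempty class $\cF$ of discriminators. These are measurable functions on $\cP^n$ with uniformly bounded oscillation, and we assume that fixing some arguments of a function in $\cF$ gives another function in $\cF$. For a signed measure $\sigma$ of total mass zero on $\cP^A$, let
\[
\|\sigma\|=\sup\Big\{\Big|\int h\,d\sigma\Big| : h\in\cF\text{ depends only on }x_A\Big\}.
\]
Functions with values in $[0,1]$ give total variation, $\|\sigma\|=\frac12\|\sigma\|_1$. The $1$-Lipschitz functions on Euclidean $[0,1]^n$ give the Wasserstein distance $W_1$. For $B\subseteq A$ and any probability measure $\psi$ on further coordinates,
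\begin{equation}\label{eq:norm}
\|\sigma_B\|\le\|\sigma\|=\|\sigma\otimes\psi\|.
\end{equation}
Indeed, taking a marginal shrinks the set of discriminators, and $\|\sigma\otimes\psi\|\le\|\sigma\|$ follows by fixing the new coordinates and integrating over them last.

A learner who sees the mask can measure
\[
D_q(p-p')=\sum_m q(m)\,\|p_m-p'_m\|.
\]
In total variation this is the distance between the two laws of the \emph{labeled sample} $(m,x_m)$. The \emph{cost} $\kappa(q,\phi)$ of a rule is the least $K$ such that $D_q(\sigma)\le K\|T_{q,\phi}\sigma\|$ for all $\sigma$ of mass zero. Every such $\sigma$ is a multiple of a difference of two probability measures.

\section{Theoretical results}

We consider two questions: i) how much can two distributions differ on the observed coordinates when their filled versions are close, and ii) how much can the choice of filling matter?

Call a nonempty family $\cL$ of nonempty masks \emph{closed} if it contains every nonempty intersection of its members. We say that $\cL$ \emph{carries} $q$ if $q$ is supported on $\cL\cup\{\emptyset\}$. Every $q$ is carried by some closed family. Order $\cL$ by inclusion, let $\mu$ be its M\"obius function, and put
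\[
M(\cL)=\sum_{A,B\in\cL:\ B\subseteq A}|\mu(B,A)|,
\qquad
C(\cL)=\text{the number of nonempty chains in }\cL .
\]
The following theorem answers both questions and is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\cL$ be a closed family.
\begin{enumerate}
\item[(a)] For every $q$ carried by $\cL$, every filling rule $\phi$ and every $\sigma$ of mass zero,
\[
\|T_{q,\phi}\sigma\|\le D_q(\sigma)\le K\,\|T_{q,\phi}\sigma\|,
\qquad
K=\begin{cases}M(\cL)&\text{for product rules,}\\ C(\cL)&\text{for arbitrary rules.}\end{cases}
\]
In particular, $\|T_{q,\phi'}\sigma\|\le K\|T_{q,\phi}\sigma\|$ for every other rule $\phi'$.
\item[(b)] If $\cL$ has a largest member, both constants are optimal in total variation. The supremum of $\kappa(q,\phi)$ over $q$ carried by $\cL$ equals $M(\cL)$ for a constant rule on three symbols, and equals $C(\cL)$ for a deterministic rule on $n+1$ symbols.
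\end{enumerate}
\end{theorem}

Since $T_{q,\phi}$ preserves total mass, part (a) in total variation shows that its null space is
\[
\{\sigma:\sigma_m=0\text{ whenever }q(m)>0\}
\]
for every $\phi$. For finite $\cP$ and constant rules, this gives Theorems~1 and~2 of \citet{li}. The constants are easy to evaluate for the usual missingness patterns.

\desc{Monotone missingness} If $\cL=\{[1],[2],\dots,[n]\}$, then $M=2n-1$ and $C=2^n-1$.

\desc{Rectangular observations} Let $\cL$ consist of all rectangles in an $N\times N$ image, so that $n=N^2$. For intervals, $|\mu(B,A)|$ is $1$ if $B$ arises from $A$ by removing at most one point at each end, and is $0$ otherwise. There are $N+3(N-1)+2(N-1)(N-2)$ such pairs. The M\"obius function is multiplicative on products, so $M=(2N^2-2N+1)^2\le4n^2$.

\desc{Unrestricted masks} If $\cL$ contains all nonempty sets, then $M=3^n-2^n$ and $C=2b_n-1\sim n!/(\ln2)^{n+1}$, where $b_n$ counts the ordered partitions of $[n]$.

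\medskip
Theorem~\ref{thm:main} converts the two MisGAN losses into an error bound. Identify masks with their indicator vectors and write $f_\tau(x,m)=x\odot m+\tau(\mathbf 1-m)$. This formula also makes sense for the relaxed masks in $[0,1]^n$ that the mask generator produces.

\begin{corollary}\label{cor:gan}
Let $\cP=[0,1]$, let $\tau\in[0,1]$, and let the closed family $\cL$ carry $q$. Let $(x,m)\sim p\otimes q$, and suppose that the generators produce independent vectors $x'\sim p'$ and $m'\sim q'$ in $[0,1]^n$. Put $\varepsilon_m=W_1(q,q')$, and let $\varepsilon_x$ be the $W_1$ distance between the laws of $f_\tau(x,m)$ and $f_\tau(x',m')$. Then
\[
\sum_m q(m)\,W_1(p_m,p'_m)\le M(\cL)\,(\varepsilon_x+\varepsilon_m).
\]
\end{corollary}

Here $\varepsilon_x$ and $\varepsilon_m$ are the population losses of MisGAN at optimal discriminators. For the square and rectangular masks in the experiments of \citet{li}, the factor is at most $4n^2$.

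\section{Choosing the filled-in values}

From now on $\cP$ is finite with $k\ge2$ symbols, and $\|\cdot\|$ is total variation. Under \emph{dropout} at rate $\alpha\in(0,1)$, coordinates are missing independently with probability $\alpha$. The examples behind Theorem~\ref{thm:main}(b) use very unequal mask probabilities. The next result, proved in Appendix~\ref{app:best}, shows that exponential and factorial costs also occur at every fixed dropout rate.

\begin{theorem}\label{thm:best}
\leavevmode
\begin{enumerate}
\item[(a)] For every $q$ with $q([n])>0$, i.i.d.\ uniform noise has the least cost among all filling rules.
\item[(b)] Under dropout, the i.i.d.\ rule with law $\psi$ satisfies $\gamma^{n-1}\le\kappa\le\gamma^n$, where $\gamma=1+2\alpha(1-\min_a\psi(a))$.
\item[(c)] Under dropout with $k=2$, the rule that tosses one fair coin and writes the outcome in all missing entries has $\kappa\ge s!\,(2\alpha/\pi)^s$ for every odd $s\le n$.
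\end{enumerate}
\end{theorem}

Thus the cost of a constant rule grows with base $1+2\alpha$, and the best possible base is $1+2\alpha(1-1/k)$. Choosing at random between two constants is far worse than using either one.

A large cost could be due to pairs of distributions that are very close even when the mask is seen. We therefore ask whether filling can also erase a large difference. For this question we allow any \emph{imputer}, meaning a Markov kernel that reads $(m,x_m)$ and returns $y\in\cP^n$ with $y_m=x_m$. We write $Tp$ for the law of $y$. Let $H$ be the binary entropy in nats. The ratio $H(\alpha)/\alpha$ decreases from $\infty$ to $0$, so there is a unique $\alpha_k\in(0,1)$ with
\[
H(\alpha_k)=\alpha_k\ln k .
\]
For example, $\alpha_2\approx0.773$ and $\alpha_{256}\approx0.011$.

\begin{theorem}\label{thm:threshold}
Fix $k$ and a dropout rate $\alpha$. Each statement below holds for some $c>0$ and all large $n$.
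\begin{enumerate}
\item[(a)] If $\alpha<\alpha_k$, then for every imputer there are distributions $p,p'$ with
\begin{equation}\label{eq:gap}
D_q(p-p')\ge1-e^{-cn}\qquad\text{and}\qquad\|Tp-Tp'\|\le e^{-cn}.
\end{equation}
For an i.i.d.\ rule with a fixed law, including a constant rule, this holds at every rate $\alpha$.
\item[(b)] If $\alpha>\alpha_k$, there is a deterministic filling rule for which the mask can be decoded from the filled vector with error probability at most $e^{-cn}$, for every $x$. Consequently $D_q(p-p')\le\|Tp-Tp'\|+2e^{-cn}$ for all $p,p'$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. In case (a), one labeled sample tells $p$ from $p'$, while exponentially many filled samples are needed. The threshold compares the entropy of the mask with the room available in the missing entries. The last sentence of (a) is an instance of classical wiretap coding \citep{wyner,han}. What we add is a bound for all imputers and a rule that matches it.

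\section{Data-dependent missingness}\label{sec:mar}

We now let the mechanism $g(m\mid x)$ depend on $x$. A labeled sample is written as a vector in $(\cP\cup\{*\})^n$. Let $F_\tau$ replace each $*$ by $\tau$; we use the same symbol for its action on measures. Let $T_{g,\tau}$ be masking by $g$ followed by $F_\tau$. Proofs for this section are in Appendix~\ref{app:mar}. We begin with a fixed mechanism.

\begin{theorem}\label{thm:known}
Suppose that $g$ is MAR and that $\cS=\{m:g(m\mid x)>0\}$ does not depend on $x$. Then for every $\tau\in\cP$, the null space of $T_{g,\tau}$ is $\{\sigma:\sigma_m=0\text{ for all }m\in\cS\}$. If either hypothesis is dropped, the null space can depend on $\tau$, even for $n=k=2$.
\end{theorem}

\citet{li} suggest handling MAR and NMAR by passing the generated data to the mask generator. The mechanism is then learned too, and the objective matches the law of the mask and the law of the filled vector separately. We show that this is not enough, and determine how many fill values, each with its own discriminator, are required. Call a model $(p,g)$ \emph{positive} if all $p(x)$ and $g(m\mid x)$ are positive.

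\begin{theorem}\label{thm:unknown}
Let $\tau_1,\dots,\tau_r\in\cP$ be distinct.
\begin{enumerate}
\item[(a)] If $r\ge n+1$, every signed measure $\omega$ on $(\cP\cup\{*\})^n$ satisfies
\[
\|\omega\|_1\le K_{n,r}\cdot\frac1r\sum_{j=1}^r\|F_{\tau_j}\omega\|_1,
\qquad
K_{n,r}=\binom{r-1}{n}^{-1}\sum_{v=0}^n\binom rv ,
\]
with equality for some $\omega\ne0$. If $r>2n$, then $K_{n,r}\le r/(r-2n)$.
\item[(b)] If $r\le n$ and $n\ge2$, there are two positive MAR models with different data distributions that have the same mask law and the same filled law for each $\tau_j$. In contrast, among positive MAR models the law of the labeled sample determines the data distribution.
\end{enumerate}
\end{theorem}

Apply part (a) to the difference between the real and the generated labeled laws. It shows that $n+1$ fill values identify everything the mask does, under any mechanism, and that $4n$ values lose at most a factor of two. Part (b) shows that the proposed MAR extension of MisGAN can have global optima with the wrong data distribution on discrete data, even when the problem is identifiable.

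\section{Discussion and future work}

Under MCAR, hiding the mask preserves identifiability, and its effect on stability is controlled by how the masks intersect. With constant filling the effect is polynomial for monotone and rectangular patterns. Under dropout it is exponential for every filling rule. With a learned MAR mechanism, identifiability itself can fail. In the last two settings our results favor giving the mask to the data discriminator.

Several questions remain. We proved the constants of Theorem~\ref{thm:main} optimal only in total variation, over all mask laws on a family with a largest member; a particular law or another distance may admit a smaller constant. Theorem~\ref{thm:threshold} does not cover general imputers at $\alpha=\alpha_k$, and its decoder uses exhaustive search. All our results concern population objectives and say nothing about the dynamics of training.

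\begin{thebibliography}{99}\small
\bibitem[Bassalygo et~al.(1989)]{bgp} L.~A. Bassalygo, S.~I. Gelfand and M.~S. Pinsker. Coding for channels with localized errors. In \emph{Fourth Soviet--Swedish Workshop on Information Theory}, 1989.
\bibitem[Bidigare et~al.(1999)]{bhr} P.~Bidigare, P.~Hanlon and D.~Rockmore. A combinatorial description of the spectrum for the Tsetlin library and its generalization to hyperplane arrangements. \emph{Duke Math. J.}, 99, 1999.
\bibitem[Bora et~al.(2018)]{bora} A.~Bora, E.~Price and A.~G. Dimakis. AmbientGAN: Generative models from lossy measurements. In \emph{ICLR}, 2018.
\bibitem[Brown(2000)]{brown} K.~S. Brown. Semigroups, rings, and Markov chains. \emph{J. Theoret. Probab.}, 13, 2000.
\bibitem[Cai and Shi(2026)]{cai} Y.~Cai and J.~Q. Shi. An identifiability theory of masked prediction: Mode blindness and mask schedules. arXiv:2608.01383, 2026.
\bibitem[De et~al.(2017)]{dos} A.~De, R.~O'Donnell and R.~Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
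\bibitem[Gill et~al.(1997)]{gill} R.~D. Gill, M.~J. van der Laan and J.~M. Robins. Coarsening at random: Characterizations, conjectures, counter-examples. In \emph{First Seattle Symposium in Biostatistics}, 1997.
\bibitem[Han and Verd\'u(1993)]{han} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.
\bibitem[Li et~al.(2019)]{li} S.~C.-X. Li, B.~Jiang and B.~M. Marlin. MisGAN: Learning from incomplete data with generative adversarial networks. In \emph{ICLR}, 2019. arXiv:1902.09599.
\bibitem[Little and Rubin(2002)]{little} R.~J.~A. Little and D.~B. Rubin. \emph{Statistical Analysis with Missing Data}. Wiley, second edition, 2002.
\bibitem[Polyanskiy et~al.(2017)]{psw} Y.~Polyanskiy, A.~T. Suresh and Y.~Wu. Sample complexity of population recovery. In \emph{COLT}, 2017. arXiv:1702.05574.
\bibitem[Rudin(1962)]{rudin} W.~Rudin. Projections on invariant subspaces. \emph{Proc. Amer. Math. Soc.}, 13, 1962.
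\bibitem[Solomon(1967)]{solomon} L.~Solomon. The Burnside algebra of a finite group. \emph{J. Combin. Theory}, 2, 1967.
\bibitem[Stanley(2012)]{stanley} R.~P. Stanley. \emph{Enumerative Combinatorics}, volume~1. Cambridge University Press, second edition, 2012.
\bibitem[Tachella and Davies(2026)]{tachella} J.~Tachella and M.~Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
\bibitem[Wyner(1975)]{wyner} A.~D. Wyner. The wire-tap channel. \emph{Bell System Tech. J.}, 54, 1975.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:gan}}\label{app:main}

In this appendix $A$ and $B$ range over $\cL$, and all signed measures denoted by $\sigma$ or $\nu$ have mass zero. Write $T=T_{q,\phi}$, $\nu=T\sigma$ and $\lambda_A=\sum_{m\supseteq A}q(m)$. The marginal of $\sigma_m\otimes\phi_m$ on $A$ is $\sigma_{m\cap A}\otimes(\phi_m)_{A\setminus m}$, which vanishes if $m\cap A=\emptyset$. Grouping the masks by $m\cap A$ gives
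\begin{equation}\label{eq:key}
\nu_A=\lambda_A\sigma_A+\sum_{B\subsetneq A}\ \sum_{m:\,m\cap A=B}q(m)\,\sigma_B\otimes(\phi_m)_{A\setminus B}.
\end{equation}

\begin{proposition}\label{prop:general}
Every filling rule satisfies $D_q(\sigma)\le C(\cL)\|\nu\|$.
\end{proposition}
\begin{proof}
The masks with $m\cap A=B$ have total probability at most $\lambda_B$. By \eqref{eq:norm} and \eqref{eq:key},
\[
\lambda_A\|\sigma_A\|\le\|\nu\|+\sum_{B\subsetneq A}\lambda_B\|\sigma_B\|.
\]
The number $c(A)$ of chains with top $A$ satisfies $c(A)=1+\sum_{B\subsetneq A}c(B)$. Induction gives $\lambda_A\|\sigma_A\|\le c(A)\|\nu\|$. Now sum over $A$ and use $q(A)\le\lambda_A$.
\end{proof}

\begin{proposition}\label{prop:product}
Every product rule satisfies $D_q(\sigma)\le M(\cL)\|\nu\|$.
\end{proposition}
\begin{proof}
Let $Q_m\sigma=\sigma_m\otimes\phi_m$. On measures of mass zero we have $Q_\emptyset=0$, $Q_mQ_{m'}=Q_{m\cap m'}$ and $\|Q_m\sigma\|=\|\sigma_m\|\le\|\sigma\|$. We use the idempotents of \citet{solomon},
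\[
E_A=\sum_{B\subseteq A}\mu(B,A)Q_B,\qquad\text{for which}\qquad Q_A=\sum_{B\subseteq A}E_B .
\]
For $m\in\cL\cup\{\emptyset\}$ and every $A$,
\[
\sum_{B\subseteq A}E_BQ_m=Q_{A\cap m}=\sum_{B\subseteq A}\ind{B\subseteq m}E_B .
\]
M\"obius inversion gives $E_AQ_m=\ind{A\subseteq m}E_A$, and hence $E_AT=\lambda_AE_A$. Therefore
\[
D_q(\sigma)\le\sum_mq(m)\sum_{A\subseteq m}\|E_A\sigma\|
=\sum_A\lambda_A\|E_A\sigma\|=\sum_A\|E_A\nu\|\le M(\cL)\|\nu\|.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:sharp}
Suppose that $\cL$ has a largest member. In total variation, $\sup_q\kappa(q,\phi)\ge M(\cL)$ for a constant rule on three symbols, and $\sup_q\kappa(q,\phi)\ge C(\cL)$ for a deterministic rule on $n+1$ symbols.
\end{proposition}
\begin{proof}
Coordinates outside the largest member are never observed. We fill them with a fixed symbol and discard them, so we may assume $[n]\in\cL$. Consider a rule that writes one symbol $t(m)$ in all missing entries, and let $a,b$ be two symbols that it never writes for masks in $\cL$.

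Take $q(m)$ proportional to $\varepsilon^{|m|}$ on $\cL$. Since $q([n])>0$, Proposition~\ref{prop:general} shows that $T$ is injective on the finite-dimensional space of measures of mass zero. So there is a $\sigma$ with
\[
T\sigma=\nu:=\delta_{(a,\dots,a)}-\delta_{(b,\dots,b)},\qquad\|\nu\|=1 .
\]
For $m\supseteq B$, the ratio $q(m)/\lambda_B$ tends to $\ind{m=B}$ as $\varepsilon\to0$. By \eqref{eq:key} and induction, $\lambda_A\sigma_A$ tends to a limit $\zeta_A$, and
\[
\zeta_A=\nu_A-\sum_{B\subsetneq A}\zeta_B\otimes(\phi_B)_{A\setminus B},
\qquad D_q(\sigma)\to\sum_A\|\zeta_A\| .
\]
Solving the recursion gives
\[
\zeta_A=\sum_{B_0\subsetneq\dots\subsetneq B_j=A}(-1)^j\big(\delta_{z(a;B_0,\dots,B_j)}-\delta_{z(b;B_0,\dots,B_j)}\big),
\]
where the sum is over all $j\ge0$, and $z(a;B_0,\dots,B_j)$ equals $a$ on $B_0$ and $t(B_{i-1})$ on $B_i\setminus B_{i-1}$.

If $t\equiv\tau$, the point $z$ depends on the chain only through $B_0$, and it determines $B_0$. By Hall's theorem \citep[Proposition~3.8.5]{stanley}, the sum of $(-1)^j$ over chains from $B_0$ to $A$ is $\mu(B_0,A)$. Hence $\|\zeta_A\|=\sum_{B\subseteq A}|\mu(B,A)|$.

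If $t(m)=|m|$ on the alphabet $\{a,b,1,\dots,n-1\}$, the point $z$ determines the whole chain. Nothing cancels, and $\|\zeta_A\|=c(A)$. Summing over $A$ proves both claims.
\end{proof}

The inequality $\|T\sigma\|\le D_q(\sigma)$ follows from \eqref{eq:norm} and the triangle inequality. Together with the three propositions, it proves Theorem~\ref{thm:main}.

For Corollary~\ref{cor:gan}, couple $m\sim q$ and $m'\sim q'$ optimally and independently of $x'$. The difference $f_\tau(x',m)-f_\tau(x',m')=(x'-\tau\mathbf 1)\odot(m-m')$ has Euclidean norm at most that of $m-m'$. Thus $W_1(T_{q,\tau}p,T_{q,\tau}p')\le\varepsilon_x+\varepsilon_m$, and Proposition~\ref{prop:product} applies.

\section{Proof of Theorem~\ref{thm:best}}\label{app:best}

\desc{Part (a)} We average over a group, as in \citet{rudin}. Identify $\cP$ with $\mathbb Z_k$, let $\chi_u$ be the characters of $\mathbb Z_k^n$, and put $\hat\sigma(u)=\sum_x\sigma(x)\chi_u(x)$. For $T=T_{q,\phi}$,
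\[
\widehat{T\sigma}(u)=\sum_mq(m)\,\hat\sigma(u\odot m)\,\hat\phi_m(u_{\bar m}).
\]
Order the frequencies by the size of their support. Then $T$ is triangular, with diagonal entries $\sum_{m\supseteq\operatorname{supp}u}q(m)>0$. For uniform noise all off-diagonal entries vanish. So $T_\unif$ is the diagonal part of $T$, and $T_\unif^{-1}$ is the diagonal part of $T^{-1}$. The translation $S_z$ by $z$ is diagonal with entries $\chi_u(z)$. Orthogonality of characters now gives
\[
T_\unif^{-1}=k^{-n}\sum_zS_z^{-1}T^{-1}S_z .
\]
Both $D_q$ and $\|\cdot\|$ are translation-invariant seminorms. Hence, for $\nu$ of mass zero,
\[
D_q(T_\unif^{-1}\nu)\le k^{-n}\sum_zD_q(T^{-1}S_z\nu)\le\kappa(q,\phi)\|\nu\| .
\]

\desc{Part (b)} On one coordinate, filling sends $\delta_a$ to $(1-\alpha)\delta_a+\alpha\psi$. The linear map $R\delta_a=\delta_a+\alpha(\delta_*-\psi)$ sends this law to the labeled law $(1-\alpha)\delta_a+\alpha\delta_*$. Since $T$ is invertible, $\kappa$ is the $\ell_1$ operator norm of $R^{\otimes n}$ on vectors of mass zero. We have $\|R\delta_a\|_1=1+2\alpha(1-\psi(a))$, so $\kappa\le\gamma^n$. For the lower bound, let $a$ minimize $\psi$, take $b\ne a$, and apply $R^{\otimes n}$ to $(\delta_a-\delta_b)\otimes\delta_a^{\otimes(n-1)}$. The first factor is fixed by $R$, and each other factor grows in norm by $\gamma$.

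\desc{Part (c)} Take $\cP=\{-1,1\}$ and $\hat\sigma(S)=\sum_x\sigma(x)\prod_{i\in S}x_i$. Write $\tanh z=\sum_jt_jz^j/j!$ and define $\sigma$ by
\[
\hat\sigma(S)=\Big(\frac{\alpha}{1-\alpha}\Big)^{|S|}t_{|S|}.
\]
It has mass zero because $t_0=0$. A product of filled entries has mean $1$ if their number is even, and mean $0$ otherwise. For $|S|=s$, the identity $\tanh z\cosh z=\sinh z$ therefore gives
\[
\widehat{T\sigma}(S)=\alpha^s\sum_j\binom sj t_j\,\ind{s-j\text{ even}}=\alpha^s\,\ind{s\text{ odd}}.
\]
So $T\sigma$ is half the difference of the product laws with coordinate means $\alpha$ and $-\alpha$, and $\|T\sigma\|_1\le1$. On the other hand, $\|\sigma_m\|_1\ge|\hat\sigma(S)|$ whenever $m\supseteq S$, so $\sum_mq(m)\|\sigma_m\|_1\ge\alpha^s|t_s|$. For odd $s$, Euler's formula for the tangent numbers gives
\[
|t_s|=2\,s!\,(2/\pi)^{s+1}\sum_{j\ge0}(2j+1)^{-s-1}\ge s!\,(2/\pi)^s ,
\]
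which completes the proof.

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

Put $\rho=1-\alpha$. For $\eta>0$, let $\cT_\eta$ be the set of masks with $\big||m|-\rho n\big|\le\eta n$. Hoeffding's inequality gives $q(\cT_\eta)\ge1-2e^{-2\eta^2n}$. Each $m\in\cT_\eta$ has $q(m)=e^{-n(H(\alpha)+O(\eta))}$, so $|\cT_\eta|\le e^{n(H(\alpha)+O(\eta))}$. The implied constants depend only on $\alpha$.

Given an imputer, draw $X$ from the uniform law $p_0$ on $\cP^n$, draw $m\sim q$, and let $Y$ be the imputed vector. Write $P(y)=\Pr(Y=y)$, and let $w(m\mid y)$ be the posterior law of the mask. The first proposition uses the soft covering method \citep{han}.

\begin{proposition}\label{prop:cover}
Suppose that $\Pr\big(w(m\mid Y)>e^{-\delta n}\big)\le e^{-\delta n}$ for some $\delta>0$. Then \eqref{eq:gap} holds for some $p,p'$ whenever $n\ge n_0$, where $c>0$ and $n_0$ depend only on $\delta$, $\alpha$ and $k$.
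\end{proposition}
\begin{proof}
Choose $\beta\in(0,1/2)$ with $H(\beta)\le\delta/2$. Then choose $\eta\in(0,\rho/2)$ with $k^{-4\eta}\ge\max(e^{-\delta/2},k^{-\beta/2})$. Let $\cG$ be the set of pairs $(m,y)$ with $P(y)>0$, $m\in\cT_\eta$ and $w(m\mid y)\le e^{-\delta n}$. The probability $\epsilon_0$ that $(m,Y)\notin\cG$ is at most $e^{-\delta n}+2e^{-2\eta^2n}$.

The imputer does not read $X_{\bar m}$. So, given $(m,y)$, the vector $X$ is uniform on $\{x:x_m=y_m\}$. By Bayes' rule,
\[
W(y\mid x):=\Pr\big(Y=y,\ (m,Y)\in\cG\mid X=x\big)
=P(y)\sum_{m:(m,y)\in\cG}w(m\mid y)\,k^{|m|}\,\ind{x_m=y_m}.
\]
It follows that
\[
\E\,W(y\mid X)^2=P(y)^2\sum_{m,m':\ (m,y),(m',y)\in\cG}w(m\mid y)\,w(m'\mid y)\,k^{|m\cap m'|}.
\]
In this sum $|m\cap m'|\le(\rho+\eta)n-|m\triangle m'|/2$. For fixed $m$, at most $e^{H(\beta)n}$ masks $m'$ satisfy $|m\triangle m'|\le\beta n$, so their total weight in the sum is at most $e^{-\delta n/2}$. Hence
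\[
\E\,W(y\mid X)^2\le P(y)^2\,k^{(\rho+\eta)n}\big(e^{-\delta n/2}+k^{-\beta n/2}\big)\le2P(y)^2\,k^{(\rho-3\eta)n}.
\]

Let $p$ and $p'$ be the empirical laws of two independent samples from $p_0$, each of size $\ell=\lceil k^{(\rho-2\eta)n}\rceil$. The last bound gives $\E|Wp(y)-Wp_0(y)|\le\sqrt2\,P(y)\,k^{-\eta n/2}$. The kernel $T-W$ is nonnegative, and both $(T-W)p$ and $(T-W)p_0$ have expected mass $\epsilon_0$. Therefore
\[
\E\|Tp-Tp'\|\le\E\|Tp-Tp_0\|_1\le\sqrt2\,k^{-\eta n/2}+2\epsilon_0 .
\]
Next, $1-\|p_m-p'_m\|\le p_m(\operatorname{supp}p'_m)$. For $m\in\cT_\eta$, the right side has expectation at most $\ell k^{-|m|}\le2k^{-\eta n}$. So
\[
\E\big[1-D_q(p-p')\big]\le2k^{-\eta n}+2e^{-2\eta^2n}.
\]
Some realization of $(p,p')$ makes the sum of the two nonnegative quantities $\|Tp-Tp'\|$ and $1-D_q(p-p')$ at most its expectation.
\end{proof}

\begin{proposition}\label{prop:code}
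If $H(\alpha)<\alpha\ln k$, then for some $c>0$ and all large $n$ there are words $z_m\in\cP^{\bar m}$ and a decoder such that, for every $x$, the decoder recovers $m\sim q$ from $y_m(x):=(x_m,z_m)$ with probability at least $1-e^{-cn}$.
\end{proposition}

As in coding for localized errors \citep{bgp}, the encoder knows which positions it cannot control but does not use their contents. Here the message is the set of those positions.

\begin{proof}
Choose $\eta\in(0,\alpha/2)$ and $b>0$ small enough that $\epsilon=e^{-bn}$ satisfies
\[
|\cT_\eta|\,k^{-(\alpha-\eta)n}\le\epsilon,\qquad
(\rho+\alpha/k)^{\alpha n/2}\le\epsilon,\qquad
\max_mq(m)\le\epsilon^3 .
\]
Draw the words $z_m$ independently and uniformly. On input $y$, the decoder returns the mask $m'\in\cT_\eta$ with $y_{\bar m'}=z_{m'}$ if there is exactly one, and an arbitrary mask otherwise.

Let $\cA$ be one of the $2n$ families $\{m:i\in m\}$ and $\{m:i\notin m\}$. For $x\in\cP^n$, $m'\in\cT_\eta$ and a fixed $z\in\cP^{\bar m'}$, put
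\[
I_\cA(x,m',z)=\sum_{m\in\cA}q(m)\,\ind{y_m(x)\text{ equals }z\text{ on }\bar m'}.
\]
Extending the sum to all masks shows that its mean is at most $(\rho+\alpha/k)^{|\bar m'|}\le\epsilon$. Its terms are independent and $\sum_mq(m)^2\le\epsilon^3$. By Hoeffding's inequality it exceeds $2\epsilon$ with probability at most $e^{-2/\epsilon}$. There are at most $k^n(k+1)^n$ triples $(x,m',z)$. So, with probability $1-o(1/n)$, we have $I_\cA\le2\epsilon$ for all of them.

This event depends only on $(z_m)_{m\in\cA}$. Condition on values of these words for which it holds. Then
\[
J_\cA(x)=\sum_{m'\in\cT_\eta\setminus\cA}I_\cA(x,m',z_{m'})
\]
is a sum of independent variables in $[0,2\epsilon]$, with mean at most $\sum_{m'\in\cT_\eta}k^{-|\bar m'|}\le\epsilon$. Since $e^u\le1+(e-1)u$ on $[0,1]$, we get $\E\exp(J_\cA(x)/(2\epsilon))\le e$. Hence $\Pr(J_\cA(x)>2n^2\epsilon)\le e^{1-n^2}$.

By a union bound, for large $n$ some choice of the words has $J_\cA(x)\le2n^2\epsilon$ for all $x$ and all $\cA$. Any two distinct masks $m,m'$ satisfy $m\in\cA$ and $m'\notin\cA$ for some $\cA$. For every $x$, the decoding error is therefore at most
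\[
1-q(\cT_\eta)+\sum_\cA J_\cA(x)\le2e^{-2\eta^2n}+4n^3\epsilon .\qedhere
\]
\end{proof}

We now deduce the theorem. For part (a), let $\Delta=H(\alpha)-\alpha\ln k>0$. Under any imputer, the pair $(m,y)$ has probability at most $q(m)k^{-|m|}$. Also $P(Y)\ge k^{-n}e^{-\Delta n/4}$ except with probability $e^{-\Delta n/4}$. For small $\eta$, every $m\in\cT_\eta$ has $q(m)k^{|\bar m|}\le e^{-\Delta n/2}$. Thus $w(m\mid Y)\le e^{-\Delta n/4}$ except with probability $e^{-\Delta n/4}+2e^{-2\eta^2n}$. Proposition~\ref{prop:cover} applies with a $\delta$ that does not depend on the imputer.

For an i.i.d.\ rule, $\ln w(m\mid Y)$ is a sum of $n$ bounded i.i.d.\ terms. Their mean is negative, because a symbol that the rule can write may also be an observed value. Hoeffding's inequality then gives the hypothesis of Proposition~\ref{prop:cover} at every rate.

For part (b), the decoder of Proposition~\ref{prop:code} turns a filled sample into the labeled sample with error probability at most $e^{-cn}$, under any data distribution. Applying a function cannot increase total variation, so the triangle inequality gives the stated bound.

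\section{Proof of Theorem~\ref{thm:known} and Theorem~\ref{thm:unknown}}\label{app:mar}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $\cP'=\cP\setminus\{\tau\}$. For $S\subseteq[n]$ and $u\in(\cP')^S$, let $v$ equal $u$ on $S$ and $\tau$ elsewhere. The MAR property gives
\begin{equation}\label{eq:mar}
T_{g,\tau}\sigma(v)=\sum_{m\in\cS:\,m\supseteq S}g(m\mid v)\,\sigma_m(v_m).
\end{equation}
For $m\supseteq S$, inclusion--exclusion gives
\begin{equation}\label{eq:ie}
\sigma_m(v_m)=\sum_{S\subseteq S'\subseteq m}(-1)^{|S'\setminus S|}\sum_{u'\in(\cP')^{S'\setminus S}}\sigma_{S'}(u,u').
\end{equation}
If $\sigma_m=0$ for all $m\in\cS$, then $T_{g,\tau}\sigma=0$ by \eqref{eq:mar}. Otherwise, by \eqref{eq:ie}, some subset $S$ of a mask in $\cS$ has $\sigma_S(u)\ne0$ for some $u\in(\cP')^S$. Choose a maximal such $S$. Then \eqref{eq:ie} reduces to $\sigma_m(v_m)=\sigma_S(u)$ for every $m\in\cS$ containing $S$. The sum in \eqref{eq:mar} is nonempty and has positive weights, so $T_{g,\tau}\sigma(v)\ne0$.

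For the counterexamples let $\cP=\{0,1\}$ and $n=2$. First, pick a coordinate uniformly at random. Reveal only that coordinate if its value is $1$, and reveal both coordinates otherwise. This mechanism is MAR. The measure $\sigma=2\delta_{11}-\delta_{10}-\delta_{01}$ has $T_{g,0}\sigma=0$ and $T_{g,1}\sigma(10)=-1/2$.

Second, use only the masks $\{1\}$ and $\{2\}$, with $g(\{1\}\mid11)=1/3$ and $g(\{1\}\mid x)=1/2$ for all other $x$. The set of possible masks does not depend on $x$. The measure $\sigma=3\delta_{11}-2\delta_{10}-4\delta_{01}+3\delta_{00}$ has $T_{g,0}\sigma=0$ and $T_{g,1}\sigma(10)=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}(a)]
Write $F_j=F_{\tau_j}$, and let $V(y)$ be the set of $j$ such that $\tau_j$ occurs in the labeled vector $y$. Each fiber of $F_j$ contains exactly one $y$ with $j\notin V(y)$. Its other members $z$ arise by changing some stars of $y$ to $\tau_j$, and they have $V(z)=V(y)\cup\{j\}$. Summing over these $z$,
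\[
|\omega(y)|\le|(F_j\omega)(F_jy)|+\sum_z|\omega(z)| .
\]
Add these inequalities over all $y$ with $|V(y)|=v$ and all $j\notin V(y)$. With $a_v=\sum_{|V(y)|=v}|\omega(y)|$, we obtain
\[
(r-v)\,a_v\le e_v+(v+1)\,a_{v+1}\qquad(0\le v\le n),
\]
where $a_{n+1}=0$, $e_v\ge0$ and $\sum_ve_v=\sum_j\|F_j\omega\|_1$. Divide by $r\binom{r-1}v=(r-v)\binom rv=(v+1)\binom r{v+1}$ and telescope. This gives
\[
a_u\le\binom ru\sum_{v=u}^n\frac{e_v}{r\binom{r-1}{v}},
\qquad\text{so}\qquad
\|\omega\|_1\le\frac1r\sum_{v=0}^nK_{v,r}\,e_v .
\]
Now $K_{v,r}=\frac r{r-v}\sum_{i=0}^v\binom r{v-i}/\binom rv$ increases with $v$, because the ratio $\binom r{v-1}/\binom rv=v/(r-v+1)$ does. This proves the inequality. For $v\le n$ that ratio is at most $n/(r-n)$, and summing a geometric series gives $K_{n,r}\le r/(r-2n)$ when $r>2n$.

For equality, take $V\subseteq[r]$ with $|V|\le n$, and let $\omega_V$ be the uniform law on vectors that contain each $\tau_j$ with $j\in V$ once and have stars elsewhere. These laws have disjoint supports, and $F_j\omega_V=F_j\omega_{V\cup\{j\}}$ when $j\notin V$ and $|V|<n$. So $\omega=\sum_V(-1)^{|V|}\omega_V$ has norm $\sum_{v\le n}\binom rv$, while $F_j\omega=(-1)^n\sum_{|V|=n,\,j\notin V}\omega_V$ has norm $\binom{r-1}n$.
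\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}(b)]
We first recall an argument of \citet{gill}. Let $\omega$ be a strictly positive labeled law, and let $[y]\subseteq\cP^n$ be the set of completions of $y$. A MAR mechanism that produces $\omega$ from a positive $p$ must turn each $x\in[y]$ into $y$ with probability $\omega(y)/p([y])$. Such a mechanism therefore exists if and only if
\begin{equation}\label{eq:car}
\sum_{y:\,x\in[y]}\frac{\omega(y)}{p([y])}=1\qquad\text{for all }x .
\end{equation}
This is the first-order condition for maximizing $\sum_y\omega(y)\ln p([y])$ on the open simplex; the Lagrange multiplier is $1$, as one sees by multiplying by $p(x)$ and summing. Because complete records have positive weight, the function is strictly concave and tends to $-\infty$ at the boundary. So $\omega$ comes from exactly one positive MAR model. This proves the last assertion.

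Adding a fill value if necessary, assume $2\le r\le n$. Choose $s\in\{\tau_1,\dots,\tau_r\}^n$ that uses every value. Obtain $s'$ by permuting the $r$ values cyclically. Then $s'$ also uses every value, and $s'_i\ne s_i$ for all $i$. Put
\[
\xi=\bigotimes_{i=1}^n(\delta_{s_i}-\delta_*)-\bigotimes_{i=1}^n(\delta_{s'_i}-\delta_*).
\]
Each $F_{\tau_j}$ annihilates a factor of each product, so $F_{\tau_j}\xi=0$. The two products induce the same signed measure on masks, so $\xi$ induces the zero measure on masks.

Let $p$ be a positive product law under which $x_i=s_i$ has probability $1/3$ for each $i$. Let $\omega$ be its labeled law under dropout at rate $1/2$. For small $\varepsilon>0$, the law $\omega'=\omega+\varepsilon\xi$ is strictly positive, so it comes from a positive MAR model $(p',g')$. It has the same mask law and the same $r$ filled laws as $\omega$. Finally,
\[
\sum_{y:\,s\in[y]}\frac{\xi(y)}{p([y])}=\sum_{m\subseteq[n]}(-1)^{n-|m|}3^{|m|}-(-1)^n=2^n-(-1)^n\ne0 .
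\]
Since $p$ satisfies \eqref{eq:car} for $\omega$, it violates \eqref{eq:car} for $\omega'$ at $x=s$. Hence $p'\ne p$.
\end{proof}

\end{document}
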